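# The Onset of State Constraints in Elliptic Optimal Control – Size and Shape of Small Active Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the active set of a state constrained optimal control problem just after the constraint has become active. The setting is distributed control of $-\Delta+a$ with a tracking type functional. The unconstrained optimal state touches the bound at a single interior point, where the data are smooth and the gap has a positive definite Hessian with eigenvalues $\kappa_1\le\dots\le\kappa_d$. The bound is then tightened by a small amount $\delta$.

In two dimensions the diameter of the active set is asymptotic to $C\exp(-c/\delta)$ with explicit constants. If $\kappa_1<\kappa_2$, the active set is a single arc and the rescaled multiplier tends to the arcsine law. In three dimensions the diameter is of order $\delta$, and the rescaled active set tends to a flat elliptical disc if $\kappa_3\ge\kappa_1+\kappa_2$. Otherwise it tends to a solid ellipsoid if a local load is negative, and to the surface of that ellipsoid if the load is positive. In all cases the optimal control jumps in the maximum norm at $\delta=0$, and we compute the jump.

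**AMS MSC 2020:** 49K20, 35R35, 35J86

**Keywords:** state constraints, active set, biharmonic obstacle problem, equilibrium measure

## 1 Introduction

Adaptive algorithms for state constrained problems spend much of their effort near the active set. Schiela and Günther [16] test such an algorithm, an interior point method in function space, on two planar examples. In one of them the bound is chosen so that the active set is very small, and the computation does not reveal its geometry. This raises a simple question. What is the active set when a state constraint has only just become active?

One might expect a single point carrying a Dirac multiplier. For distributed control and smooth bounds this is excluded by the regularity results of [6, 10]. One might also expect a set comparable to the region where the unconstrained state violates the bound. For a violation of height $\delta$ that region has diameter of order $\sqrt\delta$, which turns out to be far too large.

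We answer the question for the operator $-\Delta+a$, assuming that first contact occurs at one interior point, with smooth data and a positive definite Hessian of the gap there. Let $\kappa_1\le\dots\le\kappa_d$ be the eigenvalues of this Hessian, $\alpha$ the control cost, and $G(0,0)$ the value at the contact point of the Green's function of the optimality system. For $d=2$ the diameter of the active set is asymptotically a constant multiple of

$$\exp\bigl(-4\pi\alpha\,G(0,0)\,\kappa_1/\delta\bigr).$$

If $\kappa_1<\kappa_2$, then for all small $\delta$ the active set is exactly one arc, almost parallel to the direction of least curvature.

For $d=3$ the diameter is of order $\delta$, and the limit shape depends on a triangle inequality. It is flat if $\kappa_3\ge\kappa_1+\kappa_2$. Otherwise its convex hull is a full ellipsoid, and the sign of one further number decides whether this ellipsoid is filled or hollow. When that number vanishes we obtain only the outer shape.

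We now describe the related work. Eliminating the control turns the problem into a fourth order obstacle problem. For the biharmonic case Frehse [10] proved that second derivatives are bounded. Caffarelli and Friedman [3] showed that in the plane the contact set lies locally on a $C^1$ curve where the Laplacian of the gap is positive. Section 2.3 is a quantitative version of their arguments. Regularity of the free boundary near one-dimensional solutions is studied in [1]. These results do not give the size or the global shape of a contact set.

The closest predecessors come from plate theory. Galin [11] found elliptical contact patches for a plate pressed by a paraboloid, and Argatov [2] treated small patches on general clamped plates by formal matched asymptotic expansions. The planar elliptical profile, whose degenerate member is a segment, and the logarithmic relation between load and size belong to this line of work. In the plane we add a proof of the asymptotics, including the prefactor, and we identify the active set for positive $\delta$ as one arc when $\kappa_1<\kappa_2$. We are not aware of earlier versions of the three-dimensional theorem.

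Our limit problems are equilibrium problems in a quadratic field. The isotropic three-dimensional case is contained in [7]. Ellipsoids, and their collapse under anisotropy, are familiar for other kernels [4, 9], and ellipsoids also occur in the second order obstacle problem [8]. The plane wave computation in Section 3 is of the type used in [9]. Perturbing a free boundary by an implicit function theorem goes back to Schaeffer [15], and the change of variables in Section 5.2 is a variant of the hodograph transform [13].

Section 2 fixes the framework and localizes the active set. Section 3 constructs the limit profiles. In Section 4 we find the length scale and prove convergence. Section 5 treats the arc and the distinction between solid and hollow ellipsoids. Section 6 draws consequences for the control and for barrier methods.

## 2 State Constraints near First Contact

### 2.1 Formal Framework

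Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. Let $A=-\Delta+a$ with a constant $a\ge0$ and homogeneous Dirichlet conditions, or with $a>0$ and homogeneous Neumann conditions. Given $\alpha>0$, $y_d\in L_2(\Omega)$ and $\underline y\in C(\overline\Omega)$, consider

$$\min\ \tfrac12\|y-y_d\|_{L_2}^2+\tfrac\alpha2\|u\|_{L_2}^2\quad\text{s.t.}\quad Ay=u,\qquad y\ge\underline y+\delta\ \text{ on }\overline\Omega. \tag{1}$$

Upper bounds are covered by a change of sign. We write $(y_0,u_0)$ for the solution without the inequality constraint, and $(y_\delta,u_\delta)$ for the solution of (1). The slack and the active set are

$$s:=y_\delta-\underline y-\delta,\qquad K_\delta:=\{s=0\}.$$

**First Contact.** Throughout we make the following assumption.

> **(T)** The gap $\phi:=y_0-\underline y$ is nonnegative and vanishes in $\overline\Omega$ only at one interior point, which we take as the origin. Near this point $y_d$ and $\underline y$ are $C^\infty$, and $H:=D^2\phi(0)$ is positive definite.

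With $L:=\alpha(-\Delta+a)^2+1$ we have $Ly_0=y_d$ in the sense of distributions. Hence $\phi$ is smooth on a closed ball $\mathcal U\subset\Omega$ about the origin. We choose axes such that $H=\operatorname{diag}(\kappa_1,\dots,\kappa_d)$ with $\kappa_1\le\dots\le\kappa_d$, and we define the *local load*

$$f_0:=L\phi(0)=y_d(0)-L\underline y(0).$$

All statements refer to sufficiently small $\delta>0$. Positive constants $c,C$ do not depend on $\delta$.

**The State Space.** By elliptic regularity, $Y:=A^{-1}L_2(\Omega)$ with the inner product $(y,v)_Y=\alpha(Ay,Av)_{L_2}+(y,v)_{L_2}$ embeds into a Hölder space on $\overline\Omega$. It therefore has a continuous symmetric reproducing kernel $G$ on $\overline\Omega\times\overline\Omega$. Since $C_c^\infty(\Omega)\subset Y$, this kernel is a Green's function of $L$, and

$$\gamma:=8\pi\alpha\,G(0,0)>0 .$$

Up to a constant, the functional in (1) equals $\frac12\|y-y_0\|_Y^2$.

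### 2.2 The Green's Function

Set $k(z)=|z|^2\log|z|$ for $d=2$ and $k(z)=-|z|$ for $d=3$. In both cases $\Delta^2k$ is $8\pi$ times the Dirac measure. With $\hat z=z/|z|$ we have

$$D^2k(z)=\begin{cases}(2\log|z|+1)I+2\hat z\hat z^T,& d=2,\\ -(I-\hat z\hat z^T)/|z|,& d=3.\end{cases} \tag{2}$$

Thus $N:=-\Delta k$ equals $-4\log|z|-4$ or $2/|z|$, respectively.

**Lemma 2.1.** *On $\Omega\times\Omega$ we have $8\pi\alpha\,G(x,t)=k(x-t)+R(x,t)$, where $R$ is symmetric, locally of class $C^{2,1}$, and smooth off the diagonal. For $d=2$ we have $|D_x^4R|\le C(1+|\log|x-t||)$ on compact sets.*

*Proof.* With $\zeta=a+i\alpha^{-1/2}$ we have $L=\alpha(-\Delta+\zeta)(-\Delta+\bar\zeta)$. Let $\Phi_\zeta$ be the fundamental solution of $-\Delta+\zeta$, given by the Bessel function $K_0(\sqrt\zeta|z|)/2\pi$ or by $e^{-\sqrt\zeta|z|}/(4\pi|z|)$. Then

$$\Phi=\frac{\Phi_{\bar\zeta}-\Phi_\zeta}{\alpha(\zeta-\bar\zeta)}$$

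is a fundamental solution of $L$. Series expansion gives

$$8\pi\alpha\,\Phi(z)=k(z)\bigl(1+|z|^2F_1(|z|^2)\bigr)+F_2(|z|^2)$$

with entire functions $F_1,F_2$. The continuous function $G(x,t)-\Phi(x-t)$ is annihilated by the elliptic operator $L_x+L_t$ and is therefore smooth. The claims follow. □

### 2.3 Localization and Second Derivatives

**Lemma 2.2.** *Problem (1) has a multiplier $\lambda_\delta=8\pi\alpha\varepsilon\,\nu$, where $\nu$ is a probability measure on $K_\delta$ without atoms. Moreover,*

$$\varepsilon=\delta/\gamma+O(\delta^2),\qquad K_\delta\subset\{|x|\le C\delta\},\qquad\|y_\delta-y_0\|_Y\le C\delta .$$

*On $\mathcal U$ the slack is of class $C^1$, and*

$$s=\psi+\varepsilon\,k*\nu,\qquad \psi:=\phi-\delta+\varepsilon\int R(\cdot,t)\,d\nu(t),\qquad\|\psi-\phi\|_{C^{2,1}(\mathcal U)}\le C\delta. \tag{3}$$

*For each $x\in K_\delta$ the function $D^2k(x-\cdot)$ is $\nu$-integrable, and*

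$$D^2\psi(x)+\varepsilon\,(D^2k*\nu)(x)\ \text{ is positive semidefinite.} \tag{4}$$

*Proof.* Choose $0\le\eta\in C_c^\infty(\Omega)$ with $\eta(0)>0$. Then $\phi+\eta\ge c$, so $y_0+\eta$ is a Slater point. The multiplier rule (cf. [5]) gives a measure $\lambda_\delta\ge0$ on $K_\delta$ with

$$y_\delta-y_0=\int G(\cdot,t)\,d\lambda_\delta(t).$$

Its mass $m$ is positive because $y_0$ is infeasible. Since $\|y_\delta-y_0\|_Y^2=\int(\delta-\phi)\,d\lambda_\delta$, both $\|y_\delta-y_0\|_Y^2$ and $\int\phi\,d\lambda_\delta$ are at most $\delta m$. Hence

$$cm\le\int(\phi+\eta)\,d\lambda_\delta\le\delta m+\|\eta\|_Y\sqrt{\delta m},$$

and $m\le C\delta$. It follows that $\|y_\delta-y_0\|_Y\le C\delta$ and that $\phi\le C\delta$ on $K_\delta$. Thus $K_\delta$ shrinks to the origin, and Lemma 2.1 gives (3).

Let $x\in K_\delta$ and $|n|=1$. The centered second difference quotients of $s$ at $x$ in direction $n$ are nonnegative. Those of $k$ are bounded above on bounded sets. They converge to $\partial_n^2k(z)$ for $z\ne0$ and to $-\infty$ for $z=0$. Fatou's lemma now shows that $x$ is not an atom, that $\partial_n^2k(x-\cdot)$ is integrable, and that (4) holds.

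As $\nu$ has no atoms, $k*\nu$ is $C^1$. So $\nabla s=0$ on $K_\delta$, which gives $|\nabla\phi|\le C\delta$ and hence $|x|\le C\delta$ there. Evaluating (3) at a point of $K_\delta$ yields $\delta=\gamma\varepsilon+O(\delta^2)$. □

Define

$$V:=\varepsilon\,N*\nu,\qquad\Lambda:=\min\{\operatorname{tr}H,\ 2(\operatorname{tr}H-\kappa_d)\}. \tag{5}$$

We use the maximum principle for Newtonian and logarithmic potentials [14, Ch. I]: an upper bound that holds on the support of a compactly supported positive measure holds everywhere.

**Proposition 2.3.** *We have $V\le\Lambda+C\delta$ on $\mathbb R^d$. Almost everywhere on $\mathcal U$ we have $|D^2s|\le C$ and*

$$\partial_d^2s\ge\kappa_d-\sum_{i<d}\kappa_i-C(\delta+|x|). \tag{6}$$

*For $d=2$ also $|\partial_1\partial_2s|\le C(\delta+|x|)$. If $\kappa_d>\sum_{i<d}\kappa_i$, then $K_\delta$ lies in a Lipschitz graph over $\{x_d=0\}$.*

*Proof.* By (2), $\partial_d^2k\ge-N/2-1$, and therefore $\sum_{i<d}\partial_i^2k\le-N/2+1$. Summing all diagonal entries in (4) gives $V\le\operatorname{tr}H+C\delta$ on $K_\delta$. Summing the first $d-1$ gives $V\le2(\operatorname{tr}H-\kappa_d)+C\delta$ there. The maximum principle extends both bounds to $\mathbb R^d$.

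On bounded sets $|D^2k|\le C(N+C)$. So $D^2s$ is bounded, and (6) follows from the lower bound for $\partial_d^2k$. For $d=2$ the mixed derivative of $k$ is bounded, which gives the estimate for $\partial_1\partial_2s$.

Finally let $\kappa_d>\sum_{i<d}\kappa_i$, and let $(x',x_d)$ and $(t',t_d)$ lie in $K_\delta$. The function $\partial_ds$ vanishes at both points. It is Lipschitz continuous and, by (6), strongly increasing in the last variable. Hence $c|x_d-t_d|\le C|x'-t'|$. □

## 3 Ellipsoidal Profiles

Let $M$ be a symmetric positive semidefinite matrix of rank at least $d-1$, and let $E$ be the image of the closed unit ball under $M$. We call $E$ *full* if $M$ is invertible and *flat* otherwise. Its support function is $h(\omega)=|M\omega|$.

We write $d\omega$ for the normalized measure on the unit sphere and $\nu_E$ for its image under $M$. This is the classical equilibrium measure of $E$, and for a segment it is the arcsine law. Its support is $\partial E$, which equals $E$ in the flat case.

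**Lemma 3.1.** *There are a constant $c_E$ and a convex function $W\ge0$ with zero set $E$ such that*

$$k*\nu_E(\xi)=c_E-\tfrac12\xi^TT_M\xi+W(\xi),$$

*where*

$$T_M=2\int\frac{\omega\omega^T}{|M\omega|}\,d\omega\quad(d=3),\qquad T_M=-\Bigl(2\log\frac{\operatorname{tr}M}2+1\Bigr)I-\frac{2M}{\operatorname{tr}M}\quad(d=2). \tag{7}$$

*Proof.* For $d=3$ we have $k(\xi)=-2\int|\xi\cdot\omega|\,d\omega$. The projection of $\nu_E$ onto the direction $\omega$ is the uniform distribution on $[-h,h]$. Its convolution with $-2|r|$ is

$$-h-\frac{r^2}h+\frac{(|r|-h)_+^2}h .$$

The rank condition makes $1/h$ integrable. Integrating over $\omega$ gives the formula, with $W(\xi)=\int(|\xi\cdot\omega|-h)_+^2\,h^{-1}d\omega$. This function is convex. It vanishes exactly when $|\xi\cdot\omega|\le h(\omega)$ for all $\omega$, that is, on $E$.

For $d=2$ we have $k(\xi)=\int k_1(\xi\cdot\omega)\,d\omega$, where $k_1(r)=2r^2\log|r|+c_1r^2$ with a suitable real constant $c_1$. The projection of $\nu_E$ is the arcsine law on $[-h,h]$. Its convolution with $\log|r|$ equals $\log(h/2)$ on this interval and is strictly larger outside. Hence its convolution with $k_1$ is an even quadratic polynomial plus a nonnegative convex function with zero set $[-h,h]$. Integration over $\omega$ gives the decomposition, with

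$$T_M=-\int\bigl(4\log(h/2)+6+2c_1\bigr)\,\omega\omega^T\,d\omega .$$

This expression is continuous in $M\neq0$, so it suffices to evaluate it for $M=\operatorname{diag}(l_1,l_2)$ with $l_i>0$. Then $T_M=-D^2(k*\nu_E)(0)$, and (7) follows from (2) and the identities

$$\int\log|M\omega|\,d\omega=\log\frac{l_1+l_2}2,\qquad\int\frac{l_i^2\omega_i^2}{|M\omega|^2}\,d\omega=\frac{l_i}{l_1+l_2}.\qquad\square$$

For a symmetric matrix $Q$ we look for $M$ such that

$$Z:=Q-T_M\ \text{ is positive semidefinite},\qquad ZM=0. \tag{8}$$

In that case the function

$$S_Q(\xi):=\tfrac12\xi^TQ\xi+k*\nu_E(\xi)-c_E=\tfrac12\xi^TZ\xi+W(\xi) \tag{9}$$

is nonnegative and has zero set $E$.

**Lemma 3.2.** *(i) Let $d=2$ and $Q=\operatorname{diag}(0,\beta)$ with $\beta\ge0$. Then (8) is solved by*

$$M=e^{-1-\tau/2}\operatorname{diag}(1+\tau,1-\tau),\qquad\tau=\min\{1,\beta/2\}.$$

*(ii) Let $d=3$ and $Q=H$. Then (8) has a diagonal solution $M$, and $\operatorname{tr}T_M=\Lambda$. The ellipsoid is full if $\kappa_3<\kappa_1+\kappa_2$. Otherwise it is flat and lies in $\{\xi_3=0\}$.*

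*Proof.* In (i), formula (7) gives $T_M=\operatorname{diag}(0,2\tau)$, and (8) follows.

For (ii), minimize the coercive continuous function

$$\sum_i\kappa_im_i-4\int\Bigl(\sum_im_i\omega_i^2\Bigr)^{1/2}d\omega$$

over $m\in[0,\infty[^3$, and put $M=\operatorname{diag}(\sqrt{m_i})$. The right partial derivatives are $\kappa_i-2\int\omega_i^2/h\,d\omega$. If two of the $m_i$ vanished, one of these derivatives would be $-\infty$. So $M$ has rank at least two. The matrix $T=T_M$ is diagonal by symmetry, and the optimality conditions are (8).

If $M$ is invertible, then $H=T=-D^2(k*\nu_E)(0)$. By (2),

$$\kappa_1+\kappa_2-\kappa_3=2\int t_3^2\,|t|^{-3}\,d\nu_E(t)>0 .$$

If $m_i=0$, polar coordinates about the $i$-th axis show that $T_{ii}=\sum_{j\ne i}T_{jj}$. Then (8) gives $\kappa_i\ge T_{ii}=\sum_{j\ne i}\kappa_j$, which forces $i=3$. In both cases $\operatorname{tr}T=\Lambda$. □

The next lemma shows in particular that (8) determines $E$ uniquely.

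**Lemma 3.3.** *Let $\nu_1,\nu_2$ be compactly supported probability measures with barycenter $0$. Let $F_i=c_i+P+k*\nu_i$, with $P$ continuous and $c_i\in\mathbb R$. Suppose that each $F_i$ vanishes on $\operatorname{supp}\nu_i$ and is nonnegative on the other support. Then $\nu_1=\nu_2$ and $c_1=c_2$.*

*Proof.* The measure $\sigma=\nu_1-\nu_2$ annihilates affine functions. Therefore

$$\frac1{8\pi}\int_{\mathbb R^d}|\Delta k*\sigma|^2\,d\xi=\int k*\sigma\,d\sigma .$$

For smooth $\sigma$ this is integration by parts, the vanishing moments providing the decay at infinity. The general case follows by mollification. The right hand side equals

$$\int(F_1-F_2)\,d\sigma=-\int F_1\,d\nu_2-\int F_2\,d\nu_1\le0 .$$

Hence $\Delta k*\sigma=0$, so $\sigma=0$ and $c_1=c_2$. □

## 4 Size and Limit Shape of the Active Set

### 4.1 The Length Scale

Let $b$ be the barycenter of $\nu$. Put $H_\delta:=D^2\psi(b)$, and let $\kappa_\delta$ be its smallest eigenvalue. We define

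$$\rho:=\varepsilon\quad(d=3),\qquad\rho:=\exp\bigl(-\kappa_\delta/(2\varepsilon)\bigr)\quad(d=2). \tag{10}$$

For $d=2$ we also need the following quantities, which do not depend on $\delta$:

$$\begin{aligned}p&:=\nabla_xR(0,0),&H'&:=D_x^2R(0,0)-D^3\phi(0)[H^{-1}p],\\ \kappa'&:=\min\{n^TH'n:\ |n|=1,\ Hn=\kappa_1n\},\quad&c_0&:=\exp\Bigl(\frac{3\kappa_1}{4\gamma}\,p^TH^{-1}p-\frac{\kappa'}2\Bigr).\end{aligned} \tag{11}$$

**Proposition 4.1.** *We have $|x-b|\le C\rho$ on $K_\delta$, and $|\nabla\psi(b)|\le C\rho^2$. For $d=3$, $\rho=\delta/\gamma+O(\delta^2)$. For $d=2$, $H_\delta=H+\varepsilon H'+O(\varepsilon^2)$ and*

$$\rho=(c_0+O(\delta))\exp\bigl(-4\pi\alpha\,G(0,0)\,\kappa_1/\delta\bigr). \tag{12}$$

*Proof.* Let $\ell=\max_{x\in K_\delta}|x-b|$. By Lemma 2.2, $0<\ell\le C\varepsilon$. Integrate the equation $\nabla s=0$ against $\nu$. Since $\nabla k$ is odd, we obtain $\int\nabla\psi\,d\nu=0$, and Taylor expansion about $b$ gives $|\nabla\psi(b)|\le C\ell^2$. This settles the case $d=3$.

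Let $d=2$, and choose $x\in K_\delta$ with $|x-b|=\ell$. The equation $\nabla s(x)\cdot(x-b)=0$ reads

$$0=(x-b)^TH_\delta(x-b)+O(\ell^3)+\varepsilon\int(2\log|x-t|+1)\,(x-t)\cdot(x-b)\,d\nu(t).$$

Write $\log|x-t|=\log\ell+\log(|x-t|/\ell)$. Since $|x-t|\le2\ell$ and $\int(x-t)\,d\nu=x-b$, the integral equals $2\ell^2\log\ell+O(\ell^2)$. Thus $\kappa_\delta+2\varepsilon\log\ell\le C\varepsilon$, which means $\ell\le C\rho$.

As $\kappa_\delta\to\kappa_1$, the number $\rho$ is smaller than every power of $\varepsilon$. The equations $s=0$ and $\nabla s=0$ on $K_\delta$ therefore give

$$\phi(b)+\varepsilon R(b,b)=\delta+O(\varepsilon^3),\qquad\nabla\phi(b)+\varepsilon\nabla_xR(b,b)=O(\varepsilon^3).$$

The second relation yields $b=-\varepsilon H^{-1}p+O(\varepsilon^2)$. The expansion of $H_\delta$ follows, and with it $\kappa_\delta=\kappa_1+\varepsilon\kappa'+O(\varepsilon^2)$.

By symmetry $R(b,b)=\gamma+2p\cdot b+O(\varepsilon^2)$. So the first relation becomes $\delta=\gamma\varepsilon-\frac32\varepsilon^2p^TH^{-1}p+O(\varepsilon^3)$, or

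$$\frac1\varepsilon=\frac\gamma\delta-\frac3{2\gamma}\,p^TH^{-1}p+O(\delta).$$

Inserting these expansions into (10) gives (12). □

### 4.2 Convergence of the Rescaled Problem

Let $\hat K_\delta$ and $\hat\nu_\delta$ be the images of $K_\delta$ and $\nu$ under $x\mapsto(x-b)/\rho$, and set

$$S_\delta(\xi):=\frac{s(b+\rho\xi)}{\varepsilon\rho^{4-d}} .$$

From now on $E$ is the ellipsoid that (8) associates with

$$Q:=\begin{cases}H,&d=3,\\ H'-\kappa'I,&d=2,\ \kappa_1=\kappa_2,\\ \operatorname{diag}(0,2),&d=2,\ \kappa_1<\kappa_2.\end{cases} \tag{13}$$

In the second case Lemma 3.2 is applied after a rotation. In the third case $E$ is the segment $[-2e^{-3/2},2e^{-3/2}]\times\{0\}$.

**Theorem 4.2.** *Assume (T) and let $\delta\to0$. Then $\hat\nu_\delta$ converges weakly to $\nu_E$, and*

$$\max_{\xi\in\hat K_\delta}\operatorname{dist}(\xi,E)\to0,\qquad\max_{\xi\in\partial E}\operatorname{dist}(\xi,\hat K_\delta)\to0. \tag{14}$$

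*In particular $\operatorname{diam}K_\delta=(\operatorname{diam}E+o(1))\rho$. If $E$ is flat, then $\hat K_\delta\to E$ in the Hausdorff metric. In the first two cases of (13), $S_\delta\to S_Q$ locally uniformly.*

*Proof.* For $d=3$ the kernel $k$ is homogeneous. For $d=2$ we have $k(\rho z)=\rho^2k(z)+\rho^2|z|^2\log\rho$, and $\hat\nu_\delta$ has barycenter $0$. Taylor expansion of $\psi$ and Proposition 4.1 therefore give

$$S_\delta(\xi)=c_\delta+\tfrac12\xi^TQ_\delta\xi+k*\hat\nu_\delta(\xi)+r_\delta(\xi). \tag{15}$$

Here $c_\delta$ is a constant, $Q_\delta=H_\delta$ for $d=3$, and $Q_\delta=(H_\delta-\kappa_\delta I)/\varepsilon$ for $d=2$. On bounded sets $\|r_\delta\|_{C^1}=O(\rho^{d-1}/\varepsilon)\to0$.

The sets $\hat K_\delta$ are uniformly bounded. Every sequence $\delta\to0$ thus has a subsequence along which $\hat\nu_\delta$ converges weakly to a probability measure $\nu_*$ with barycenter $0$. Then $k*\hat\nu_\delta\to k*\nu_*$ locally uniformly. Each point of $\operatorname{supp}\nu_*$ is a limit of points of $\hat K_\delta$.

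In the first two cases of (13) we have $Q_\delta\to Q$. Evaluating (15) on $\hat K_\delta$ shows that $c_\delta$ is bounded, so we may assume $c_\delta\to c_*$. The limit $F=c_*+\frac12\xi^TQ\xi+k*\nu_*$ is nonnegative and vanishes at all accumulation points of the sets $\hat K_\delta$. Lemma 3.3 and (9) give $\nu_*=\nu_E$ and $F=S_Q$.

In the third case $Q_\delta=\beta_\delta n_\delta n_\delta^T$, with $\beta_\delta\to\infty$ and unit vectors $n_\delta\to e_2$. On $\hat K_\delta$ the equation $\nabla S_\delta=0$ implies $\beta_\delta|n_\delta\cdot\xi|\le C$. Hence both $n_\delta\cdot\xi$ and $\xi^TQ_\delta\xi$ tend to zero uniformly on $\hat K_\delta$. Again we may assume $c_\delta\to c_*$. All accumulation points of $\hat K_\delta$ lie on the first axis and are zeros of $F=c_*+k*\nu_*$. Evaluating (15) on the line $n_\delta^\perp$ shows that $F\ge0$ on this axis. Lemma 3.3 with $P=0$ gives $\nu_*=\nu_E$, and $F=S_Q$ on the axis.

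In all cases the limit is independent of the subsequence, and the accumulation points of $\hat K_\delta$ lie in $\{S_Q=0\}=E$. Together with $\operatorname{supp}\nu_E=\partial E$ this proves (14). □

## 5 Fine Structure of the Active Set

Theorem 4.2 leaves two questions open. A set close to a segment could consist of many pieces. Also, (14) says nothing about the interior of a full ellipsoid, where both $S_Q$ and $\nu_E$ vanish.

### 5.1 Arcs in the Plane

**Theorem 5.1.** *Assume (T), $d=2$ and $\kappa_1<\kappa_2$. For all sufficiently small $\delta>0$ the active set is the graph, over a compact interval of the $x_1$-axis, of a function with Lipschitz constant $O(\delta)$. It coincides with the support of the multiplier, and its length is*

$$\bigl(4e^{-3/2}c_0+o(1)\bigr)\exp\bigl(-4\pi\alpha\,G(0,0)\,\kappa_1/\delta\bigr).$$

*Proof.* Let $I$ be the smallest interval containing the projection of $K_\delta$ onto the first axis, and fix $x^0\in K_\delta$. Within distance $2\delta$ of $x^0$, Proposition 2.3 gives $\partial_2^2s\ge c$ and $|\partial_1\partial_2s|\le C\delta$. Since $|I|\le C\rho$, for each $x_1\in I$ the function $\partial_2s(x_1,\cdot)$ has exactly one zero $\Upsilon(x_1)$ in $[x_2^0-\delta,x_2^0+\delta]$. The function $\Upsilon$ has Lipschitz constant $O(\delta)$, and its graph contains $K_\delta$.

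Consider $g(x_1):=s(x_1,\Upsilon(x_1))\ge0$. This function is $C^1$, with $g'=\partial_1s$ along the graph. Near a point $x$ of the graph outside $\operatorname{supp}\nu$, the functions $s$, $\Upsilon$ and $g$ are smooth. Put $\tau=(1,\Upsilon')$. Differentiating $\partial_2s=0$ along the graph gives

$$D^2s[\tau,e_2]=0,\qquad D^3s[\tau,\tau,e_2]=-\Upsilon''\,\partial_2^2s .$$

Hence $g''=D^2s[\tau,\tau]$ and $g'''=D^3s[\tau,\tau,\tau]$, and

$$g''''=D^4s[\tau,\tau,\tau,\tau]-3(\Upsilon'')^2\,\partial_2^2s\le D^4s[\tau,\tau,\tau,\tau].$$

The tensor $D^4k$ is homogeneous of degree $-2$, and $\partial_1^4k(z_1,0)=-2/z_1^2$. For $t\in\operatorname{supp}\nu$, both $x-t$ and $\tau$ make an angle $O(\delta)$ with the first axis. Therefore $D^4k(x-t)[\tau,\tau,\tau,\tau]\le-|x-t|^{-2}$. By (3) and Lemma 2.1,

$$g''''(x_1)\le C+\varepsilon\int\Bigl(C\bigl(1+|\log|x-t||\bigr)-|x-t|^{-2}\Bigr)d\nu(t)<0, \tag{16}$$

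because $|x-t|\le C\rho$ and $\rho^2/\varepsilon\to0$.

Suppose that the projection of $\operatorname{supp}\nu$ is not all of $I$. Let $]x_-,x_+[\,\subset I$ be a maximal open interval that it misses. Both endpoints are projections of active points, so $g$ and $g'$ vanish there. Choose $\beta\ge0$ such that

$$g(x_1)-\beta\,(x_1-x_-)^2(x_1-x_+)^2$$

vanishes at the midpoint. This function has five zeros, counted with multiplicity. By Rolle's theorem $g''''=24\beta\ge0$ at some interior point, contradicting (16).

Thus $\operatorname{supp}\nu$ is the whole graph, and so is $K_\delta$. The length is $(1+O(\delta^2))|I|$, and the formula follows from Theorem 4.2 and (12). □

### 5.2 Solid and Hollow Ellipsoids

The rescaled slack satisfies

$$L_\rho S_\delta=\theta f_\delta+8\pi\hat\nu_\delta,\qquad L_\rho:=(-\Delta+a\rho^2)^2+\frac{\rho^4}\alpha,\qquad\theta:=\frac{\rho^d}{\alpha\varepsilon}\to0, \tag{17}$$

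where $f_\delta(\xi)=(L(\phi-\delta))(b+\rho\xi)$ converges to the constant $f_0$ in $C^2$ on bounded sets. Although the load disappears from the limit problem, its sign decides what happens inside $E$.

**Theorem 5.2.** *Assume (T), and let $E$ be full.*

*(i) If $f_0<0$, then $\hat K_\delta=\Psi_\delta(E)$ for small $\delta$, where the $\Psi_\delta$ are diffeomorphisms that converge to the identity in $C^1$.*

*(ii) If $f_0>0$, then $\hat K_\delta\to\partial E$ in the Hausdorff metric.*

We first construct a comparison function with a solid zero set, regardless of the sign of $f_0$. Fix an open ball $\mathcal B\supset E$ centered at the origin, and put $\mathcal D=\mathcal B\setminus E$.

**Lemma 5.3.** *Let $E$ be full. For small $\delta$ there are a $C^1$ diffeomorphism $\Psi_\delta$ of $\overline{\mathcal B}$, with $\Psi_\delta\to\mathrm{id}$ in $C^1$, and a function $\tilde S$ with $S_\delta-\tilde S\in H_0^2(\mathcal B)$, such that the following holds. With $\tilde E=\Psi_\delta(E)$ and $\Gamma=\partial\tilde E$,*

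$$c\operatorname{dist}(\cdot,\tilde E)^3\le\tilde S\le C\operatorname{dist}(\cdot,\tilde E)^3,\qquad L_\rho\tilde S=\theta f_\delta\mathbf 1_{\mathcal B\setminus\tilde E}+\sigma\,\mathcal H^{d-1}|_\Gamma, \tag{18}$$

*where the density $\sigma$ is continuous and $\sigma\ge c$.*

*Proof.* We use the following facts about a smooth bounded domain [12, Ch. 2]. The map $w\mapsto(\Delta^2w,w|_\partial,\partial_nw|_\partial)$ is an isomorphism from $W^{4,4}$ onto $L_4\times W^{15/4,4}\times W^{11/4,4}$. Weak solutions with smooth data are smooth up to the boundary.

*Step 1: the profile.* Since $E$ is full, $S_Q=W$. This function vanishes on $E$ and satisfies $\Delta^2W=8\pi\nu_E$, so it is smooth on $\overline{\mathcal D}$. The measure $\nu_E$ has a smooth positive density on $\partial E$, and $\Delta W$ is a constant plus a single layer potential. By the jump relations, $\partial_n^2W=0$ and $\partial_n^3W>0$ on the outer side of $\partial E$.

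With $r(\xi)=|M^{-1}\xi|-1$ it follows that $W/r^3$ is smooth and positive on $\overline{\mathcal D}$. Convexity gives $\xi\cdot\nabla W\ge W$, and $\xi\cdot\nabla r=1$ on $\partial E$. So $\xi\cdot\nabla W/r^2$ is smooth and positive as well. The vector field

$$X:=\frac{r^2\,\xi}{\xi\cdot\nabla W}$$

is therefore smooth on $\overline{\mathcal D}$, and $X\cdot\nabla W=r^2$.

*Step 2: a family of candidates.* Let $\mathcal X$ be the space of all $w\in W^{4,4}(\mathcal D)$ with $w=|\nabla w|=0$ on $\partial E$. For functions vanishing on $\partial E$, division by $r$ is bounded from $W^{j,4}$ to $W^{j-1,4}$. Indeed, in collar coordinates $w/r=\int_0^1(\partial_rw)(tr,\cdot)\,dt$, and Minkowski's inequality applies.

Hence $v:=w/r^2$ satisfies $v\in W^{2,4}$, $rv\in W^{3,4}$ and $r^2v\in W^{4,4}$. The product rule and the embedding $W^{1,4}\subset C(\overline{\mathcal D})$ give

$$\|r^{j-2}D^jv\|_{L_4}\le C\|w\|_{\mathcal X}\ \ (j=2,3,4),\qquad\|r^{j-1}D^jv\|_{\infty}\le C\|w\|_{\mathcal X}\ \ (j=1,2,3). \tag{19}$$

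Let $\chi$ be a smooth cutoff function, equal to $1$ near $E$ and to $0$ near $\partial\mathcal B$. Put $\Psi_w=\mathrm{id}-\chi vX$, and extend $\Psi_w-\mathrm{id}$ into $E$ by a bounded linear extension operator in $W^{2,4}$. For small $w$ this is a $C^1$ diffeomorphism of $\overline{\mathcal B}$. Define

$$U_w=W+(1-\chi)w,\qquad\tilde S_w=U_w\circ\Psi_w^{-1}.$$

By the chain rule, for $1\le m\le4$ the function $(D^m\tilde S_w)\circ\Psi_w$ is on $\mathcal D$ a sum of terms

$$\Theta(D\Psi_w)\,D^iU_w\,D^{j_1}\Psi_w\cdots D^{j_n}\Psi_w,\qquad i\ge1,\quad j_l\ge2,\quad i+\sum_l(j_l-1)=m,$$

where $\Theta$ is smooth near the identity. For $i\le3$ the function $r^{i-3}D^iU_w$ is bounded and depends continuously and affinely on $w$. We distribute the remaining power $r^{3-i}$ as follows.

- If $m\le3$, each factor $D^{j_l}\Psi_w$ receives $r^{j_l-1}$. By (19) the term is $O(r^{3-m})$.
- If $m=4$ and $n\ge1$, one factor of highest order receives $r^{j_l-2}$ and the others receive $r^{j_l-1}$. By (19) the term lies in $L_4$.
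- If $m=4$ and $n=0$, the term lies in $L_4$ because $U_w\in W^{4,4}(\mathcal D)$.

These estimates are multilinear. They show that $\tilde S_w\in W^{4,4}(\Psi_w(\mathcal D))$, and that $w\mapsto(D^m\tilde S_w)\circ\Psi_w$ is a $C^1$ map into $L_4(\mathcal D)$ near $w=0$.

*Step 3: solving the equation.* With parameters $\rho\in\mathbb R$ and $g\in C^2(\overline{\mathcal B})$, consider the $C^1$ map

$$\mathcal F(w;\rho,g)=\bigl((L_\rho\tilde S_w-g)\circ\Psi_w,\ \ w|_{\partial\mathcal B},\ \ \partial_nw|_{\partial\mathcal B}\bigr).$$

It vanishes at $(0;0,0)$. The derivative of $\tilde S_w$ at $0$ in direction $w$ is $(1-\chi)w+\chi v\,X\cdot\nabla W=w$. As $\Delta^2W=0$ in $\mathcal D$, the derivative of $\mathcal F$ with respect to $w$ is

$$w\mapsto(\Delta^2w,\ w|_{\partial\mathcal B},\ \partial_nw|_{\partial\mathcal B}),$$

which is an isomorphism on $\mathcal X$.

By Theorem 4.2, (17) and interior estimates, $S_\delta-W\to0$ in $W^{4,4}$ near $\partial\mathcal B$. The implicit function theorem thus gives $w_\delta\to0$ such that $\tilde S:=\tilde S_{w_\delta}$ solves $L_\rho\tilde S=\theta f_\delta$ in $\Psi_{w_\delta}(\mathcal D)$ and has the same value and normal derivative as $S_\delta$ on $\partial\mathcal B$. Put $\Psi_\delta=\Psi_{w_\delta}$.

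The bounds in (18) follow from $cr^3\le U_{w_\delta}\le Cr^3$. The function $\tilde S$ is $C^3$ up to $\Gamma$ from outside, and it vanishes on $\Gamma$ together with its first and second derivatives. So the only singular part of $L_\rho\tilde S$ is the single layer with density $\sigma=\partial_n\Delta\tilde S=\partial_n^3\tilde S$. The cubic lower bound gives $\sigma\ge c$. □

*Proof of Theorem 5.2.* The difference $e=S_\delta-\tilde S\in H_0^2(\mathcal B)$ satisfies

$$L_\rho e=8\pi\hat\nu_\delta-\sigma\,\mathcal H^{d-1}|_\Gamma+\theta f_\delta\mathbf 1_{\tilde E}.$$

We have $e\le0$ on $\hat K_\delta\subset\mathcal B$ and $e\ge0$ on $\tilde E$. Testing with $e$ gives

$$\|\Delta e\|_{L_2}^2+c\int_\Gamma e\le\theta\int_{\tilde E}f_\delta\,e. \tag{20}$$

If $f_0<0$, the right hand side is nonpositive for small $\delta$. Then $e=0$, which proves (i).

Let $f_0>0$. Now (20) gives $\|e\|_{H^2}\le C\theta$ and $\int_\Gamma e\le C\theta^2$. We claim that

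$$\int_\Gamma|\nabla e|\le C\theta^{4/3}. \tag{21}$$

The trace inequality $\|g\|_{L_2(\Gamma)}^2\le C\|g\|_{L_2}\|g\|_{H^1}$ holds uniformly in $\delta$. Extend $e$ by zero and apply it to differences of translates of $\nabla e$. For a fixed unit vector $n$ and small $t>0$ we obtain

$$\|e(\cdot+tn)-e-t\,\partial_ne\|_{L_1(\Gamma)}\le Ct^{3/2}\theta .$$

On $\Gamma$ we also have $e(\cdot+tn)\ge-\tilde S(\cdot+tn)\ge-Ct^3$. Using both $n$ and $-n$, we find

$$\int_\Gamma|\partial_ne|\le C\bigl(t^2+\theta^2/t+t^{1/2}\theta\bigr).$$

The choice $t=\theta^{2/3}$ proves (21).

Along a subsequence, $e/\theta$ converges to some $e_*$ weakly in $H^2$, strongly in $H^1$, and uniformly. After composition with $\Psi_\delta$, the trace inequality gives convergence of the traces of $e/\theta$ and $\nabla e/\theta$ on $\partial E$. By (21) and the bound on $\int_\Gamma e$, both limits vanish. So $e_*\in H_0^2(E^\circ)$, where $E^\circ$ is the interior of $E$.

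In $E^\circ$ we have $e_*\ge0$, and $\lambda_*:=\Delta^2e_*-f_0$ is the distributional limit of $8\pi\hat\nu_\delta/\theta$. It is therefore a nonnegative measure. By uniform convergence it vanishes on $\{e_*>0\}$.

The bilaplacian of $(1-|M^{-1}\xi|^2)^2$ is a positive constant. Let $e_1\in H_0^2(E^\circ)$ be the positive multiple of this function with $\Delta^2e_1=f_0$. Then $z=e_*-e_1$ satisfies $\Delta^2z=\lambda_*$, and $z\le0$ on the support of $\lambda_*$. By Hardy's inequality there are cutoff functions $0\le\chi_j\in C_c^\infty(E^\circ)$ with $\chi_jz\to z$ in $H^2$. Hence

$$\|\Delta z\|_{L_2(E)}^2=\lim_{j\to\infty}\int\chi_jz\,d\lambda_*\le0 .$$

Thus $e_*=e_1>0$ in $E^\circ$, independently of the subsequence. Every compact subset of $E^\circ$ is therefore disjoint from $\hat K_\delta$ for small $\delta$. Together with (14) this proves (ii). □

Combining Proposition 2.3, Lemma 3.2 and Theorems 4.2 and 5.2 gives the three-dimensional picture.

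**Corollary 5.4.** *Assume (T) and $d=3$. Let $E$ be determined by (7) and (8) with $Q=H$, and let $\delta\to0$.*

1. *If $\kappa_3\ge\kappa_1+\kappa_2$, then $(\gamma/\delta)(K_\delta-b)$ converges in the Hausdorff metric to the flat elliptical disc $E$. If the inequality is strict, $K_\delta$ lies in a Lipschitz surface for small $\delta$.*
2. *If $\kappa_3<\kappa_1+\kappa_2$ and $f_0<0$, the limit is the solid ellipsoid $E$, and $K_\delta$ is $C^1$ diffeomorphic to a closed ball for small $\delta$.*
3. *If $\kappa_3<\kappa_1+\kappa_2$ and $f_0>0$, the limit is the surface $\partial E$.*

**Remark 5.5.** All three cases occur with a constant bound. Choose $y_0\in C_c^\infty(\Omega)$ with a unique negative minimum and prescribed derivatives of orders two to four there. Then set $y_d=Ly_0$ and $\underline y=\min y_0$. We leave open the interior structure for $f_0=0$, and whether the active set in case 3 is exactly a surface.

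## 6 Consequences for Computation

By Lemma 2.2, $\|u_\delta-u_0\|_{L_2}\le C\delta$. In the maximum norm, however, a peak of fixed height appears as soon as the constraint is active.

**Corollary 6.1.** *Assume (T). Then*

$$\lim_{\delta\to0}\|u_\delta-u_0\|_{L_\infty(\mathcal U)}=\begin{cases}2\kappa_1,&d=2,\\ \min\{\kappa_1+\kappa_2+\kappa_3,\ 2(\kappa_1+\kappa_2)\},&d=3.\end{cases}$$

*Proof.* The right hand side is $\Lambda$. By (3), $u_\delta-u_0=V+O(\delta)$ on $\mathcal U$, and $-C\delta\le V\le\Lambda+C\delta$ there. It remains to show that $\Lambda$ is attained in the limit.

For $d=2$ and $|x-b|\le\rho$ we have $V(x)\ge-4\varepsilon\log(C\rho)\to2\kappa_1$.

For $d=3$ we have $V(b+\rho\xi)=N*\hat\nu_\delta(\xi)$. The mean of this function over a fixed ball about $0$ converges to the mean of $N*\nu_E$. As the ball shrinks, the latter mean tends to $N*\nu_E(0)$ by superharmonicity. By (7) and Lemma 3.2, this value is $\operatorname{tr}T_M=\Lambda$. □

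In the plane the active set is hard to distinguish from a point. To state this for barrier methods, we call a positive function $s_\mu\in C(\overline\Omega)$ a *central slack of order $q$* if

$$s_\mu=\phi-\delta+\int_\Omega G(\cdot,t)\,\lambda^\mu(t)\,dt,\qquad\lambda^\mu:=\mu^qs_\mu^{-q}.$$

This is the optimality system of [16] at a strictly feasible point of the central path.

**Corollary 6.2.** *Assume (T) and $d=2$. Let $m$ be the mass of $\lambda_\delta$.*

*(i) Replacing the multiplier by a Dirac measure at $b$ causes an exponentially small error:*

$$\|y_\delta-y_0-m\,G(\cdot,b)\|_Y\le C\delta\rho .$$

*(ii) Let $q>2$ and $0<\mu\le1$. If $\lambda^\mu$ has mass at least $m/2$ within distance $\operatorname{diam}K_\delta$ of $K_\delta$, then $\mu\le C(\rho^2/\delta)^{(q-2)/(2q)}$.*

*Proof.* (i) Let $\sigma$ be $\nu$ minus the Dirac measure at $b$. The squared norm equals $m^2\iint G\,d\sigma\,d\sigma$. Since $\sigma$ annihilates affine functions, we may replace $k(z)$ by $|z|^2\log(|z|/\rho)$ in this integral. Then $k$ and $R$ each contribute $O(\rho^2)$.

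(ii) Put $v=s_\mu-\phi+\delta\in Y$, and take $\eta$ as in Lemma 2.2. Then

$$\int\lambda^\mu(\phi+\eta-\delta-s_\mu)\,dt=(v,\eta-v)_Y\le\tfrac14\|\eta\|_Y^2 .$$

Here $\phi+\eta-\delta\ge c$, and $\lambda^\mu s_\mu\le C$ on $\{s_\mu>c/2\}$. Hence $\|\lambda^\mu\|_{L_1}\le C$. By Lemma 2.1 and interior estimates, $s_\mu$ is bounded and Lipschitz continuous on $\mathcal U$, uniformly in $\delta$ and $\mu$.

For $x$ near the origin, integrating $\lambda^\mu$ over a disc of radius $c\,s_\mu(x)$ gives $\mu^qs_\mu(x)^{2-q}\le C$. Therefore $\lambda^\mu(x)\le C\mu^{-2q/(q-2)}$. The hypothesis now implies $c\delta\le C\rho^2\mu^{-2q/(q-2)}$, which is the claim. □

Thus, close to first contact in the plane, a mesh needs cells of exponentially small diameter to resolve the active set. A rational barrier of order $q>2$ needs an exponentially small parameter to concentrate its multiplier there. By part (i), neither is necessary for a control that is accurate in $L_2$. The exponent in (12) can be computed in advance from the unconstrained solution and the single value $G(0,0)$.
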